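# Limits of cutting planes based on triangle-free subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We strengthen the doubly nonnegative relaxation of the stable set problem by all scaled Hoffman–Pereira cuts at once, and by all scaled Motzkin–Straus cuts of graphs with clique number at most $r$. For every fixed $r$ we construct graphs on $n$ vertices for which these cuts close a vanishing fraction of the optimality gap, and the resulting bound exceeds the stability number by a factor $n/(\log n)^{O(r)}$. On almost all graphs the bound remains of order $\sqrt n$ as long as $r\le(\frac12-\varepsilon)\log_2 n$. Both results follow from a deterministic condition under which a matrix satisfies all the cuts.

**Keywords** Completely positive matrices · Copositive cuts · Stable set problem · Integrality gap

## 1 Introduction

De Klerk and Pasechnik [7] expressed the stability number $\alpha(G)$ of a graph as the value of a linear problem over the completely positive cone. Over the doubly nonnegative cone, the same problem yields Schrijver's bound $\vartheta'(G)$. Any copositive matrix defines a valid cut for this relaxation, an approach that goes back to Bomze et al. [6]. The cuts in [5] come from subgraphs with small clique number. Berman et al. [4] obtain cuts from triangle-free subgraphs, by scaling a Hoffman–Pereira matrix with a Perron vector.

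On the test graphs of [4], of orders 5, 8, 11, 14 and 17, one round of cuts closes 100, 54, 38, 29 and 24 percent of the gap $\vartheta'-\alpha$. This decline might be due to the choice of subgraphs, the choice of scalings, or the number of rounds. We therefore ask what is gained by adding *all* such cuts, for every triangle-free graph and every nonnegative scaling. We also admit all scalings of the cuts of [5] up to clique number $r\ge2$, and call the resulting bound $\vartheta_r(G)$.

The gain can be asymptotically zero even when the gap is nearly as large as possible. For fixed $r$ we find graphs of order $n$ with
$$\alpha\le d,\qquad \vartheta_r=(1-o(1))\,\vartheta'=(1+o(1))\,n/d,\qquad d\le(\ln n)^{r+O(1)}.$$
For almost all graphs, the ratio $\vartheta_r/\alpha$ is at least a power of $n$ when $r\le(1-\varepsilon)\log_2n$, while it equals one when $r\ge2\log_2 n$.

In Sect. 2 we introduce flat matrices, whose entries are evenly distributed. In Sect. 3 we show that a flat matrix satisfies all the cuts once its diagonal exceeds, by an explicit amount, the value needed for positive semidefiniteness. Section 4 contains the applications and a comparison with earlier lower bounds.

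We use the following notation. The all-ones matrix is $E$, the doubly nonnegative cone is $\mathcal D_n$, the Hadamard product is $\circ$, and $A_F$ is the adjacency matrix of a graph $F$. If $F$ is triangle-free, its *Hoffman–Pereira matrix* $H_F$ has entries $-1$ on edges, $+1$ on the diagonal and on pairs at distance two, and $0$ elsewhere. It is copositive [15]. If $F$ contains no $K_{t+1}$, then $M_{F,t}=(t-1)E-tA_F$ is copositive [20].

Let $\mathcal T_n^r$ be the cone of all $X\in\mathcal D_n$ such that
$$\langle K\circ uu^T,X\rangle\ge0\quad\text{for all }u\in\mathbb R^n_+,$$
whenever $K=H_F$ with $F$ triangle-free, or $K=M_{F,t}$ with $2\le t\le r$ and $F$ free of $K_{t+1}$. Here $F$ ranges over all such graphs on $\{1,\dots,n\}$. Then
$$\vartheta_r(G)=\max\{\langle E,X\rangle:\ \langle I,X\rangle=1,\ \langle A_G,X\rangle=0,\ X\in\mathcal T_n^r\}.$$
We have $\alpha\le\vartheta_r\le\vartheta'$. Taking for $F$ the complement of $G$ shows that $\vartheta_r(G)=\alpha(G)$ if $r\ge\alpha(G)$.

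For a vector $v\ge0$, its *mass* $|v|$ is the sum of its entries, and $\|v\|$ is its Euclidean norm. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $v(S)=|v_S|$. We write $Y(v,w)=v^TYw$. In this notation an index $i$ stands for the $i$th unit vector, and, once a weight vector $u$ is fixed, a set $S$ stands for $u_S$.

## 2 Flat matrices

**Definition 2.1** A symmetric matrix $W$ with zero diagonal is *$(L,s,\eta)$-flat* if its entries lie in $[0,L]$, and every $s\times s$ submatrix with disjoint row and column sets has mean entry in $[1-\eta,1+\eta]$.

Throughout, $r,L\ge2$ and $s\ge1$ are integers, $c_0$ is a sufficiently large absolute integer, and
$$\eta=(rL)^{-c_0},\qquad m=s^2/\eta^2,\qquad \Lambda=L^rm/\eta^3. \tag{1}$$
A nonzero vector $v\ge0$ is *spread* if $\|v\|_\infty\le|v|/m$. An index $i$ is *exceptional for $v$* if $\big|W(i,v)-|v|\big|>2\eta|v|$.

**Lemma 2.2** *Let $W$ be $(L,s,\eta)$-flat and let $v,w\ge0$.*

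(a) *If $|v|=|w|=\delta$, then $|W(v,w)-\delta^2|\le\eta\delta^2+\frac{\eta m}2(\|v\|^2+\|w\|^2)$. In particular, $\big|W(v,v)-|v|^2\big|\le\eta|v|^2+m\|v\|^2$.*

(b) *If $v$ and $w$ are spread, then $\big|W(v,w)-|v||w|\big|\le2\eta|v||w|$.*

(c) *A spread vector has fewer than $2m$ exceptional indices.*

(d) *If $v,w$ have mass at most $a$ and entries at most $\eta a/(Lm)$, then $\big|W(v,w)-|v||w|\big|\le2\eta a^2$.*

*Proof* (a) We may assume $\delta=1$. Draw $s$ row indices from the distribution $v$ and $s$ column indices from $w$, all independently. The mean of the resulting $s^2$ entries has expectation $W(v,w)$. It is within $\eta$ of $1$ if the $2s$ indices are distinct, and within $L$ of $1$ in any case. A repetition has probability at most $s^2(\|v\|^2+\|w\|^2)$, and $Ls^2\le\eta m/2$.

(b) Normalize both vectors and use (a).

(c) Otherwise $m$ indices deviate in the same direction, and their indicator vector contradicts (b).

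(d) If one mass is below $\eta a/L$, the left side is at most $L|v||w|\le\eta a^2$. Otherwise both vectors are spread. □

We call a quantity *negligible* if its absolute value is at most $(rL)^a\eta^b$, where $a,b>0$ are absolute constants that do not depend on $c_0$. We write $x\lesssim y$ if $x-y$ is at most a negligible quantity, and $x\approx y$ if $x-y$ is negligible. Only a fixed number of pairs $(a,b)$ will occur, and each estimate is uniform in the vertices and sets it concerns. Hence $c_0$ can be chosen so that every negligible quantity is smaller than the fixed powers of $1/(rL)$ with which it is compared.

A vector $v\ge 0$ is *fine* if $m\|v\|_\infty\approx0$. Two facts will be used without comment. Any $O(rm)$ indices carry a negligible mass of a fine vector. A fine vector whose mass is at least a fixed power of $1/(rL)$ is spread.

We also need Kaplan's criterion [17]: a symmetric matrix $Y$ that is not copositive has a principal submatrix with a positive eigenvector for a negative eigenvalue. Thus
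$$\text{there is }u\ge0\text{ with }|u|=1\text{ and }(Yu)_k<0\text{ whenever }u_k>0. \tag{2}$$

## 3 Matrices that satisfy all cuts

The main result is the following.

**Theorem 3.1** *There is an absolute constant $c_0$ such that, with the parameters (1), the following holds. If an $n\times n$ matrix $W$ is $(L,s,\eta)$-flat and $W+dI$ is positive semidefinite, then*
$$X=W+(d+\Lambda)I\in\mathcal T_n^r .$$

Note that $d\ge0$, and that $\Lambda$ depends on neither $n$ nor $d$. Clearly $X\in\mathcal D_n$. Lowering $r$ weakens the hypothesis and decreases $\Lambda$, so among the matrices $M_{F,t}$ it suffices to treat $t=r$. The theorem therefore follows from Propositions 3.4 and 3.5 below.

Given a graph $F$, let $N(i)$ be the neighborhood of $i$. Write $W=W_0+W_1$, where $W_1$ retains the entries on the edges of $F$. Given also $u\ge0$, put
$$\nu_k=(W_1(k,j)u_j)_j,\qquad\bar\nu_k=(W_0(k,j)u_j)_j,\qquad D_k=|\nu_k|,\qquad\bar D_k=|\bar\nu_k|.$$

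### 3.1 An approximate Turán inequality

We count triples in the manner of Goodman [14]. The weight of the triples that span exactly one edge is measured by
$$\tau=\sum_{i,j,k}u_iu_ju_k\,W_1(i,j)W_0(i,k)W_0(j,k)=\sum_ku_kW_1(\bar\nu_k,\bar\nu_k).$$
Splitting $W$ into $W_0+W_1$ and renaming indices gives
$$\sum_ku_kW(\nu_k,\bar\nu_k)=\tau+\sum_ku_kW_0(\nu_k,\nu_k). \tag{3}$$
For $1\le t\le r$ let $\epsilon_t=10rt\eta L^2$, which is negligible, and let $\Lambda_t=L^tm/\eta$.

**Lemma 3.2** *Let $1\le t\le r$, and let the support of $u\ge0$ contain no $K_{t+1}$ of $F$.*

(a) *We have $(1-\epsilon_t)W(u,u)\le tW_0(u,u)+\Lambda_t\|u\|^2$.*

(b) *If $t\ge2$, $|u|=1$ and $\|u\|_\infty\le\eta/(Lm)$, then*
$$(t-1)\tau+\sum_ku_kD_k\big[(1-\epsilon_{t-1})D_k-(t-1)\bar D_k-\Lambda_tu_k\big]\le2t\eta L^2 .$$

*Proof* Part (a) is trivial for $t=1$. Assume it for $t-1$. If $u_k>0$, the support of $\nu_k$ contains no $K_t$. Since $\sum_ku_k\|\nu_k\|^2\le L\sum_ju_j^2D_j$, we get
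$$(t-1)\sum_ku_kW_0(\nu_k,\nu_k)\ge(1-\epsilon_{t-1})\sum_ku_kW(\nu_k,\nu_k)-\Lambda_t\sum_ku_k^2D_k .$$
Under the assumptions of (b), Lemma 2.2(d) shows that $W(\nu_k,\nu_k)$ and $W(\nu_k,\bar\nu_k)$ are within $2\eta L^2$ of $D_k^2$ and $D_k\bar D_k$. Together with (3), this proves (b) for $t$.

Suppose (a) fails for $t$. Apply (2) to the principal submatrix on the support of a violating vector. We obtain $u$ with $|u|=1$ such that, on its support,
$$(t-1)\bar D_k+\Lambda_tu_k<(1-\epsilon_t)D_k .$$
Then $u_k\le L/\Lambda_t$, so (b) applies, and its bracket exceeds $10r\eta L^2D_k$. Moreover $D_k\ge\bar D_k$, so $\sum_ku_kD_k^2\ge(W(u,u)/2)^2\ge1/5$. This contradicts (b). □

**Corollary 3.3** *Let $1\le t\le r$, and let $v_1,\dots,v_t\ge0$ have disjoint supports and equal mass $\delta$. If the support of $v=\sum_a v_a$ contains no $K_t$, then*
$$\delta^2\le\sum_{a\ne b}W_0(v_a,v_b)+\Lambda_r\|v\|^2 .$$

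*Proof* For $t=1$ we have $\delta=0$. For $t\ge2$, Lemma 2.2(a) gives
$$W(v,v)\ge(1-\eta)t^2\delta^2-m\|v\|^2,\qquad \sum_aW_0(v_a,v_a)\le(1+\eta)t\delta^2+m\|v\|^2.$$
Insert these into Lemma 3.2(a) for $t-1$. The resulting coefficient of $\delta^2$ is $\approx t$, so it exceeds $t-1$. Now divide by $t-1$ and use $\Lambda_{t-1}+2m\le\Lambda_r$. □

### 3.2 Cuts from graphs with bounded clique number

We now remove the error $\epsilon_r$ by a stability argument: a violated cut would force $F$ to be almost $r$-partite.

**Proposition 3.4** *For $X$ as in Theorem 3.1 and $F$ without $K_{r+1}$, the matrix $M_{F,r}\circ X$ is copositive.*

*Proof* Suppose not. Take $u$ as in (2) and discard the vertices outside its support. Then
$$(r-1)\bar D_k+\Lambda u_k<D_k\quad\text{for all }k. \tag{4}$$
Hence $u_k\le L/\Lambda$, so $u$ is fine and $\Lambda_r\|u\|^2\le\Lambda_r\|u\|_\infty\approx0$. Lemma 3.2(b) gives
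$$(r-1)\tau+\sum_ku_kD_k[D_k-(r-1)\bar D_k]\lesssim0,$$
and all terms are nonnegative. If $k$ is not exceptional for $u$, then $D_k+\bar D_k\approx1$ and $D_k\ge1/3$. Therefore
$$\tau\approx0,\qquad\sum_ku_k|\bar D_k-1/r|\approx0. \tag{5}$$

*Step 1: one class.* Let $U$ be any set with $u(U)\ge1/(2r)$. By Lemma 3.2(a), $W_0(U,U)\gtrsim1/(4r^3)$. So the vertices $k$ with $\bar\nu_k(U)\ge1/(8r^3)$ have total weight at least $1/(9r^3L)$. One of them has $W_1(\bar\nu_k,\bar\nu_k)\le9r^3L\tau$. Normalizing $(\bar\nu_k)_U$, we obtain a probability vector $\varphi$ with
$$\varphi\le8r^3L\,u_U,\qquad W_1(\varphi,\varphi)\approx0 .$$
Let $f=W_0\varphi$, $g=W_1\varphi$ and $V=\{x:f_x\ge1/2\}$. By Lemma 2.2(d),
$$\sum_xu_xf_xg_x\approx\sum_{x,k,l}u_x\varphi_k\varphi_lW_0(x,k)W_1(x,l)W(k,l)\le(8r^3L)^2\tau+L^2W_1(\varphi,\varphi)\approx0 .$$
Since $f_x+g_x\approx1$ unless $x$ is exceptional for $\varphi$, it follows that
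$$\sum_{x\in V}u_xg_x+\sum_{y\notin V}u_yf_y\approx0. \tag{6}$$
Consequently $u(V)\approx\sum_xu_xf_x=\sum_k\varphi_k\bar D_k\approx1/r$ by (5).

Two applications of Lemma 2.2(c) show that $\sum_k\varphi_kW(x,k)W(y,k)\ge1/2$, except for pairs $(x,y)$ whose weights $u_xu_y$ have negligible sum. Also
$$W(x,k)W(y,k)\le W_0(x,k)W_1(y,k)+LW_1(x,k)+LW_0(y,k).$$
Multiply this by $\varphi_ku_xu_yW_0(x,y)$ and sum over $x\in V$, $y\notin V$ and all $k$. By (5) and (6), we find $W_0(V,V^c)\approx0$.

*Step 2: $r$ classes.* Apply Step 1 $r$ times, each time taking for $U$ the complement of the sets found so far. This is possible because each set has weight $\approx1/r$. The errors in Step 1 do not depend on $U$. If $V'$ was found before $V$, then the vector $\varphi$ defining $V$ vanishes on $V'$, so
$$u(V\cap V')\le2W_0(\varphi,V')\le16r^3L\,W_0(V'^c,V')\approx0.$$
Removing the overlaps leaves disjoint sets $V_1,\dots,V_r$ with $u(V_a)\approx1/r$ and $W_0(V_a,V_b)\approx0$ for $a\ne b$.

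Put $\gamma=1/(20rL)$. Corollary 3.3, applied to suitably scaled restrictions, now gives:

(∗) If $0\le v\le L^2u$ and $v(V_a)\ge\gamma$ for $t$ values of $a$, then the support of $v$ contains a $K_t$.

*Step 3: a partition.* No neighborhood contains a $K_r$. By (∗), every vertex $i$ therefore has an index $a(i)$ with $\nu_i(V_{a(i)})<\gamma$. Let $R$ be the set of vertices that are exceptional for $u$ or for some $u_{V_a}$. It has at most $3rm$ elements. Put $P_a=\{i\notin R:a(i)=a\}$.

For $i\in P_a$ we have $\bar\nu_i(V_a)\gtrsim1/r-\gamma$, and (4) gives $\bar D_i\lesssim1/r$. Hence $\bar\nu_i(V_b)\le2\gamma$ for $b\ne a$. Suppose that $j\in P_a$ is not exceptional for any of the spread vectors $(W(i,k)u_k)_{k\in V_b}$, $b\ne a$. Then
$$\sum_{k\in V_b}W_1(i,k)W_1(j,k)u_k\gtrsim\frac1r-4L\gamma>2\gamma\qquad(b\ne a).$$
By (∗), the common neighborhood of $i$ and $j$ contains a $K_{r-1}$, so $i$ and $j$ are not adjacent. Thus each $P_a$ induces a graph of maximum degree at most $2rm$.

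Let $Z=\sum_{a\ne b}W_0(P_a,P_b)$. For $i\in R$, let $\delta_i=\min_a\nu_i(P_a)$. By Corollary 3.3, $\delta_i^2\le L^2(Z+\Lambda_r\|u\|^2)$. Add each $i\in R$ to a class attaining this minimum. Let $Y$ be the sum of $u_iu_jW_1(i,j)$ over ordered pairs in a common enlarged class. Using $2u_i\delta_i\le3rmL^2u_i^2+\delta_i^2/(3rmL^2)$, we get
$$Y\le5rmL\|u\|^2+2\sum_{i\in R}u_i\delta_i\le Z+2\Lambda_r\|u\|^2 .$$

Let $P$ have entries $r-1$ within the enlarged classes and $-1$ between them. Then $P$ is positive semidefinite, and so is $P\circ(W+dI)$. The matrix $M_{F,r}-P$ equals $-r$ on edges within classes, $r$ on non-edges between classes, and $0$ elsewhere. Hence
$$u^T(M_{F,r}\circ X)u\ge(r-1)\Lambda\|u\|^2+r(Z-Y)\ge0,$$
contradicting (2). □

### 3.3 Hoffman–Pereira cuts

A triangle-free graph may have large diameter, and the weights $u_i$ may vary over many scales. We therefore remove almost complete bipartite pieces one at a time.

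**Proposition 3.5** *For $X$ as in Theorem 3.1 and triangle-free $F$, the matrix $H_F\circ X$ is copositive.*

Fix $u\ge0$, and number the vertices so that $u_1\le\dots\le u_n$. Let $N^-(x)=\{j\in N(x):j<x\}$. Let $W_2$ retain the entries of $W$ on pairs at distance two. As $F$ is triangle-free, these are exactly the pairs of distinct vertices with a common neighbor. Put
$$K=H_F\circ W=W_2-W_1,\qquad\Phi(F)=K(u,u),\qquad\lambda=L^2m/\eta^2 .$$
We allow two operations. All notation refers to the current graph, with $u$ restricted to its vertices.

(O1) Delete a nonempty vertex set $B$ for which $K(B,B)+2K(B,B^c)\ge-(d+2\lambda)\|u_B\|^2$.

(O2) Delete an edge $jx$ with $j<x$ for which $W(j,N^-(x))\le\lambda u_x$.

**Lemma 3.6** *One of the two operations applies to every nonempty triangle-free graph.*

*Proof of Proposition 3.5* By Lemma 3.6 we can apply the operations until no vertex is left. Neither creates a pair at distance two. Hence (O1) increases $\Phi$ by at most $(d+2\lambda)\|u_B\|^2$, and (O2) increases it by at most $2Lu_ju_x$.

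Fix $x$, and let $J$ be the set of all $j<x$ for which $jx$ is deleted by (O2). When $jx$ is deleted, the members of $J$ that are treated later still belong to $N^-(x)$. So $W(J,J)\le2\lambda u_xu(J)$. By Lemma 2.2(a),
$$(1-\eta)u(J)^2\le(2\lambda+m)u_xu(J),$$
whence $u(J)\le3\lambda u_x$. The final value of $\Phi$ is zero, so initially
$$\Phi(F)\ge-(d+2\lambda+6L\lambda)\|u\|^2\ge-(d+\Lambda)\|u\|^2.$$
This says that $u^T(H_F\circ X)u\ge0$. □

For the rest of this section, suppose that neither operation applies to a nonempty graph $F$. The failure of (O1) for single vertices shows that all weights are positive and that
$$D_i>W_2(i,u)+\lambda u_i\quad\text{for all }i. \tag{7}$$
The failure of (O2) means that
$$W(j,N^-(x))>\lambda u_x\quad\text{for all }j\in N^-(x). \tag{8}$$
It follows that
$$u_x\le D_j/\lambda\quad\text{whenever }x\in N(j). \tag{9}$$
Indeed, for $x<j$ this is immediate from (7). For $j<x$, the left side of (8) is at most $W_2(j,u)<D_j$.

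Call two fine probability vectors $\varphi,\psi$ a *tight pair* if $W_0(k,\psi)\approx0$ and $W_1(k,\psi)\approx1$ for every $k$ in the support of $\varphi$, and the same holds with $\varphi$ and $\psi$ interchanged.

**Lemma 3.7** *There is a tight pair.*

*Proof* Let $\mu_j$ have entries $W_2(j,l)u_l$ for those $l$ with $u_l\le D_j/(\eta\lambda)$, and zeros elsewhere. By (7), $|\mu_j|\le D_j$. By (9) and Lemma 2.2(d) with $a=D_j$,
$$W(\nu_j,\nu_j)\ge(1-2\eta)D_j^2,\qquad W(\nu_j,\mu_j)\le D_j|\mu_j|+2\eta D_j^2. \tag{10}$$

For a vertex $k$, let $J_k=\{j\in N(k):D_j<\eta D_k\}$. By (7), $W(J_k,J_k)\le\eta D_ku(J_k)$. By (9), $m\|u_{J_k}\|^2\le\eta D_ku(J_k)$. So Lemma 2.2(a) gives $u(J_k)\le3\eta D_k$.

If $j\in N(k)\setminus J_k$, then every $l\in N(k)$ satisfies $u_l\le D_k/\lambda\le D_j/(\eta\lambda)$. Grouping the paths $j,k,l$ by their middle vertex, we obtain
$$\sum_ju_jW_1(\nu_j,\mu_j)\ge\sum_ku_k\big[W(\nu_k,\nu_k)-L\nu_k(J_k)D_k\big]\ge(1-4\eta L^2)\sum_ku_kD_k^2 .$$
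Hence some $j$ has $W_1(\nu_j,\mu_j)\ge(1-4\eta L^2)D_j^2$. By (10), $|\mu_j|/D_j\approx1$, and the fine probability vectors $\varphi=\nu_j/D_j$ and $\psi=\mu_j/|\mu_j|$ satisfy $W_0(\varphi,\psi)\le\epsilon$ for a negligible $\epsilon>0$.

Remove from the support of $\varphi$ all $k$ that are exceptional for $\psi$ or have $W_0(k,\psi)>\sqrt\epsilon$. Do the same, simultaneously, for $\psi$. Only negligible mass is lost, and renormalizing gives a tight pair. □

Next we enlarge a tight pair to two sets of nearly equal weight. In this subsection, $\gamma=1/(20L)$.

**Lemma 3.8** *Let $\varphi,\psi$ be a tight pair with $\max\{W_1(\varphi,u),W_1(\psi,u)\}\approx1$. Let*
$$S=\{x:W_1(x,\varphi)\ge\gamma\},\qquad T=\{x:W_1(x,\psi)\ge\gamma\},$$
*and let $R$ be the set of vertices that are exceptional for $u_S$ or $u_T$. Then $u_S$ and $u_T$ are fine, $u(S)\approx u(T)\approx1$, and*
$$D_i\approx W_1(i,T)\approx1,\qquad W_0(i,T)\approx0\qquad\text{for all }i\in S\setminus R. \tag{11}$$
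*The same holds with $S$ and $T$ interchanged.*

*Proof* Let $x\in S$. Then $\varphi(N(x))\ge\gamma/L$, so $\varphi_{N(x)}$ is spread. By (9),
$$u_x\varphi(N(x))\le\sum_k\varphi_kD_k/\lambda\le2/\lambda,$$
so $u_S$ is fine.

A vertex $l$ in the support of $\psi$ has $W_0(l,\varphi)\approx0$. It therefore has a neighbor in $N(x)$, unless it is exceptional for $\varphi_{N(x)}$. Thus $W_2(x,\psi)\approx W(x,\psi)$. For all but $4m$ vertices $x\in S$, we conclude that $W_2(x,\psi)\approx1$ and $W_1(x,\varphi)\lesssim1$. Since $W_2(u,\psi)\le W_1(u,\psi)\lesssim1$ by (7), it follows that $u(S)\le2$ and
$$W_1(S,\varphi)\lesssim u(S)\approx W_2(S,\psi).$$

Now let $x\notin S$. For $k$ in the support of $\varphi$, the vector $\psi_{N(k)}$ has mass $\gtrsim1/L$ and is spread. Suppose $x$ is adjacent to such a $k$ and is not exceptional for $\psi_{N(k)}$. Then $W_2(x,\psi)\ge1/(2L)\ge2W_1(x,\varphi)$. By (9), the other vertices $x\notin S$ contribute at most $\sum_k\varphi_k\,2mLD_k/\lambda\approx0$ to $W_1(u,\varphi)$. So, with $h=W_2(S^c,\psi)$,
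$$W_1(S^c,\varphi)\lesssim h/2 .$$

The symmetric statements hold for $T$, with $g=W_2(T^c,\varphi)$. Using (7), we get
$$u(S)+h\approx W_2(u,\psi)\le W_1(u,\psi)\lesssim u(T)+g/2,$$
$$u(T)+g\approx W_2(u,\varphi)\le W_1(u,\varphi)\lesssim u(S)+h/2 .$$
Hence $g\approx h\approx0$ and $u(S)\approx u(T)\approx W_1(S,\varphi)\approx1$. By Lemma 2.2(b), also $W_0(S,\varphi)\approx0$.

Finally, let $i\in S\setminus R$ and $w=u_{N(i)\setminus T}$. By (9), the entries of $w$ are at most $L(2+|w|)/\lambda$. If $|w|\ge\eta$, then $w$ is spread, and
$$g\ge W(w,\varphi_{N(i)})\ge|w|\gamma/(2L).$$
In either case $|w|\approx0$, so $D_i\approx W_1(i,T)$.

A vertex $x$ that has no neighbor in $N(i)$ and is not exceptional for $\varphi_{N(i)}$ satisfies $W_0(x,\varphi)\ge\gamma/(2L)$. Since $W_0(S,\varphi)\approx0$, such vertices have negligible weight in $S$. Therefore
$$W_1(i,T)\approx D_i>W_2(i,u)\gtrsim W(i,S)\approx1\approx W(i,T),$$
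which proves (11). □

*Proof of Lemma 3.6* We construct a set $B$ to which (O1) applies, contrary to our assumption.

*Step 1: choice of $B$.* The operations are homogeneous in $u$. We may thus scale $u$ so that Lemma 3.8 applies to the pair from Lemma 3.7. Let $S_0,T_0$ be the resulting sets with the exceptional vertices removed. By (11), the vectors $u_{T_0}/u(T_0)$ and $u_{S_0}/u(S_0)$ again satisfy the hypothesis of Lemma 3.8. Let $S,T,R$ be the sets from this second application, so that $R$ has fewer than $4m$ elements.

We have $S_0\subseteq S$ and $T_0\subseteq T$, and the differences have negligible weight. Hence
$$W_1(y,S)+W_1(y,T)\le4\gamma\quad\text{for all }y\notin S\cup T. \tag{12}$$
The sets $S'=S\setminus R$ and $T'=T\setminus R$ are disjoint. Indeed, a common vertex would have neighborhoods of weight $\gtrsim1/L$ in both $S$ and $T$. There would be no edge between them, contradicting $W_0(S,T)\approx0$.

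Put $B_0=S'\cup T'$. Call $y\notin B_0$ *attached* if
$$u(N^-(y)\cap B_0)\ge(m/\eta)u_y .$$
Let $R'$ be the set of attached vertices of $R$, and let $B=B_0\cup R'$. Since $u(B_0)\le3$, we have $u(R')\le12\eta$.

*Step 2: the edges leaving $B$.* We show that
$$K(B,B^c)\ge-6mL\|u_B\|^2. \tag{13}$$
Call $y\notin B$ *rich* if $y\notin R$ and $W_2(y,B)\ge1/(2L)$. For rich $y$, (12) gives $W_1(y,B)\le5\gamma\le\frac12W_2(y,B)$.

Every attached $y\notin B$ is rich. To see this, note that $y\notin R$, and that $y$ has at least $m/\eta$ neighbors in $B_0$. Say at least $2m$ of them lie in $S'$. The vector $(W(y,k)u_k)_{k\in T'}$ is spread and has mass $\approx1$, so one of these neighbors, $i$, is not exceptional for it. By (11),
$$L\,W_2(y,B)\ge\sum_{k\in T'}W_1(i,k)W(y,k)u_k\approx1 .$$

Now let $y\notin B$ be a vertex that is not rich. Consider its neighbors $i\in R'$ such that $y$ is not exceptional for the spread vector $u_{N^-(i)\cap B_0}$. Each satisfies $W_2(y,B)\ge mu_i/(2\eta)$. Together they contribute at most $8L\eta\,W_2(y,B)\le\frac12W_2(y,B)$ to $W_1(y,B)$.

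The edges considered so far contribute at most $\frac12W_2(B,B^c)$ to $W_1(B,B^c)$. Call the other edges between $B$ and $B^c$ *special*. Their outer ends are not rich, and hence not attached.

A vertex of $R'$ lies on at most $2m$ special edges. If $iy$ is special and $i\in S'$, then $y\in R$ or $y$ is exceptional for $u_{N(i)\cap T'}$, which has mass $\gtrsim1/L$. The case $i\in T'$ is symmetric. So every $i\in B$ lies on at most $6m$ special edges.

Let $y$ be the largest index joined to $i\in B$ by a special edge. If $y>i$, then (8) gives
$$W_2(i,B^c)\ge\lambda u_y-L\,u(N^-(y)\cap B)\ge(\lambda-Lm/\eta-4mL)u_y\ge12mLu_y .$$
If $y<i$, then $u_y\le u_i$. In both cases the special edges contribute at most $6mLu_i+\frac12W_2(i,B^c)$ to $W_1(i,B^c)$. Multiplying by $u_i$ and summing proves (13).

*Step 3: the pairs inside $B$.* Let $\sigma_i=1$ on $S'$ and $\sigma_i=-1$ on $T'$. The signs on $R'$ are chosen below. Write $H=H_F$. Since $W+dI$ is positive semidefinite,
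$$K(B,B)\ge-d\|u_B\|^2+\sum_{i,j\in B}(H_{ij}-\sigma_i\sigma_j)W(i,j)u_iu_j. \tag{14}$$

Let $Z=W_0(S',T')$. The pairs between $S'$ and $T'$ contribute at least $2Z$ to the sum. By (11), a vertex $i\in S'$ has a common neighbor with every $j\in S'$ that is not exceptional for $u_{N(i)\cap T}$, and such pairs contribute zero. The same holds in $T'$. Hence the pairs inside $S'$, inside $T'$ and inside $R'$ together contribute at least $-8mL\|u_B\|^2$.

Define $\delta>0$ by $\delta^2=2L^2(Z+m\|u_B\|^2)$. Suppose that $0\le v\le Lu_{S'}$ and $0\le w\le Lu_{T'}$, with no edge between the two supports. Scaling down to equal masses and using Lemma 2.2(a), we find $\min\{|v|,|w|\}\le\delta$.

Fix $x\in R'$. Let $a_1$ and $a_0$ be the sums of $W(x,i)u_i$ over those $i\in S'$ with $H_{xi}=-1$ and $H_{xi}=0$, respectively. Define $b_1,b_0$ in the same way for $T'$. No neighbor of $x$ is adjacent to a vertex $i$ with $H_{xi}\le0$. Thus
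$$\min\{b_1,a_0+a_1\}\le\delta,\qquad\min\{a_1,b_0+b_1\}\le\delta .$$
For $\sigma_x=\pm1$, the pairs between $x$ and $B_0$ contribute at least $2u_xc_\pm$, where
$$c_+=-2a_1-a_0+b_0,\qquad c_-=-2b_1-b_0+a_0 .$$
If $b_1>\delta$, then $c_+\ge-2\delta$. If $a_1>\delta$, then $c_-\ge-2\delta$. Otherwise $c_++c_-\ge-4\delta$. So we can always choose $\sigma_x$ with contribution at least $-4\delta u_x$. The sum of these losses is
$$4\delta\,u(R')\le8\delta\sqrt m\,\|u_B\|\le\delta^2/L^2+16mL^2\|u_B\|^2=2Z+(2m+16mL^2)\|u_B\|^2 .$$
Combining these estimates with (13) and (14) gives
$$K(B,B)+2K(B,B^c)\ge-(d+27mL^2)\|u_B\|^2 .$$
Hence (O1) applies to $B$. □

This completes the proof of Theorem 3.1.

## 4 Consequences for the stable set problem

If the matrix $W$ in Theorem 3.1 vanishes on the edges of $G$, then dividing $X$ by its trace gives
$$\vartheta_r(G)\ge\frac{\langle E,W\rangle}{n(d+\Lambda)}. \tag{15}$$
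We apply this to two random constructions. "With high probability" means with probability tending to one as $n\to\infty$.

### 4.1 Almost all graphs

**Theorem 4.1** *There is an absolute constant $c$ such that the following holds. Let $2\le r=r(n)\le\log_2n$, and let $G$ be a uniformly random graph on $n$ vertices. Then, with high probability,*
$$(1-o(1))\,\frac{n}{2\sqrt n+2^r(\ln n)^c}\le\vartheta_r(G)\le(2+o(1))\sqrt n .$$

*Proof* The upper bound holds already for the Lovász number [16]. Let $W$ be twice the adjacency matrix of the complement of $G$, and take $L=2$ and $s=\lceil5\eta^{-2}\ln n\rceil$. By Hoeffding's inequality, $W$ fails to be flat with probability at most $2n^{2s}e^{-\eta^2s^2/2}=o(1)$.

The symmetric matrix $W-E+I$ has independent random signs above its zero diagonal. Its spectral norm is $(2+o(1))\sqrt n$ with high probability [13], so we may take $d=(2+o(1))\sqrt n$. Finally, $\langle E,W\rangle=(1+o(1))n^2$ with high probability, and $\Lambda\le2^r(\ln n)^c$ by (1). Now use (15). □

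In particular, $\vartheta_r(G)\ge(\frac12-o(1))\sqrt n$ for $r\le(\frac12-\varepsilon)\log_2n$. For $r\le(1-\varepsilon)\log_2n$, with fixed $0<\varepsilon\le\frac12$, we still have $\vartheta_r(G)\ge n^{\varepsilon-o(1)}$. On the other hand, $\alpha(G)\le2\log_2n$ with high probability, so $\vartheta_r(G)=\alpha(G)$ for $r\ge2\log_2 n$. The clique number that the cuts need in order to remove a polynomial gap is thus determined up to a factor of two.

### 4.2 Graphs with an almost linear gap

**Theorem 4.2** *There is an absolute constant $c$ such that the following holds. For every fixed $r\ge2$ and all large $n$, there are a graph $G$ on $n$ vertices and a number $d\le(\ln n)^{r+c}$ with*
$$\alpha(G)\le d,\qquad(1-o(1))\frac nd\le\vartheta_r(G)\le\vartheta'(G)\le(1+o(1))\frac nd .$$
*In particular, $(\vartheta'-\vartheta_r)/(\vartheta'-\alpha)\to0$ and $\vartheta_r/\alpha\ge(1-o(1))\,n/d^2$.*

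*Proof* Take $L=\lceil5\ln n\rceil$, $s=L^2/\eta^2$ and $d=4L\Lambda$. Then $d=4L^{r+5}(rL)^{9c_0}$ has the stated size. Choose $x_1,\dots,x_n$ independently and uniformly from $\{-1,1\}^d$, and join $i$ and $j$ when $x_i^Tx_j=0$. We show that each of the three bounds holds with high probability.

*The lower bound on $\vartheta_r$.* Put $W(i,j)=(x_i^Tx_j)^2/d$ for $i\ne j$, with zero diagonal. Then $W$ vanishes on the edges, and $W+dI$ is positive semidefinite by the Schur product theorem. By Hoeffding's inequality, all entries are at most $L$ with high probability.

Fix disjoint sets $S,T$ of size $s$. Condition on vectors $x_i$, $i\in S$, for which the entries of $W$ within $S$ are at most $L$. Since $\sqrt{L/d}\le1/s$, Gershgorin's theorem for their Gram matrix shows that $Y=d^{-1}\sum_{i\in S}x_ix_i^T$ has norm at most $2$. Its trace is $s$.

The sum of the entries of $W$ on $S\times T$ is $\sum_{j\in T}x_j^TYx_j$. This is a quadratic form in independent signs with mean $s^2$. Its matrix has norm at most $2$ and squared Frobenius norm at most $2s^2$. By the Hanson–Wright inequality [22], it deviates from its mean by more than $\eta s^2$ with probability at most $2\exp(-c_1\eta^2s^2)$, where $c_1>0$ is absolute.

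As $\eta^2s^2=L^2s$, a union bound over the at most $n^{2s}$ pairs $S,T$ shows that $W$ is flat with high probability. Averaging over these pairs gives $\langle E,W\rangle\ge(1-\eta)n(n-1)$. Since $\eta\to0$ and $\Lambda=o(d)$, the bound follows from (15).

*The upper bound on $\vartheta'$.* Let $p=2^{-d}\binom d{d/2}\ge(2d)^{-1/2}$, and let $\chi_J(x)$ be the product of the coordinates of $x$ in $J$. We have the Fourier expansion
$$p^{-1}\,\mathbf 1[x^Ty=0]=\sum_{J\subseteq\{1,\dots,d\}}\rho_{|J|}\,\chi_J(x)\chi_J(y),$$
where $\binom dj\rho_j$ is the coefficient of $z^j$ in $(1-z^2)^{d/2}$. Thus $\rho_0=1$, $\rho_j=0$ for odd $j$, and $\rho_{d-j}=\rho_j$ because $4$ divides $d$. For even $j$ with $2\le j\le d/2$,
$$|\rho_j|=\frac{1\cdot3\cdots(j-1)}{(d-1)(d-3)\cdots(d-j+1)}\le\min\Big\{\frac1{d-1},\Big(\frac jd\Big)^{j/2}\Big\}. \tag{16}$$

Let $b_i$ be the product of all coordinates of $x_i$, and put $Q=E+bb^T-A_G/p$. A feasible $X$ satisfies $\langle E,X\rangle\le\langle Q,X\rangle$, so $\vartheta'(G)\le\lambda_{\max}(Q)$.

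Let $q=\lceil\sqrt{\ln n}\rceil$, and expand $\operatorname{tr}Q^{2q}$ over closed walks. By (16) and Parseval's identity, a walk with distinct indices has expected weight
$$\sum_{0<|J|<d}\rho_{|J|}^{2q}\le(d-1)^{2-2q}/p.$$
There are at most $2q^2n^{2q-1}$ other walks, each of weight at most $p^{-2q}$. Since $(d/p)^{2q}=n^{o(1)}$, for large $n$ we obtain
$$\mathbb E\operatorname{tr}Q^{2q}\le d^3\big(n/(d-1)\big)^{2q}.$$
By Markov's inequality, $\vartheta'(G)\le d^{2/q}n/(d-1)=(1+o(1))n/d$ with high probability.

*The upper bound on $\alpha$.* Let $U\subseteq\{-1,1\}^d$ have density $\mu\ge1/n$. Put $f=\mathbf 1_U/\mu$, and let $f_j$ be its Fourier part of degree $j$. Norms of functions refer to the uniform probability measure. The proportion of orthogonal pairs in $U\times U$ is $p\sum_j\rho_j\|f_j\|_2^2$.

The hypercontractive inequality [21, Theorem 9.21] states that $\|g\|_L\le(L-1)^{j/2}\|g\|_2$ for every $g$ of degree at most $j$. With Hölder's inequality it gives
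$$\|f_j\|_2^2=\langle f,f_j\rangle\le\mu^{-1/L}L^{j/2}\|f_j\|_2,$$
so $\|f_j\|_2^2\le e^2L^j$. Multiplying $f$ by the product of all coordinates gives the same bound for $\|f_{d-j}\|_2^2$. Also $\|f\|_2^2\le n$. Hence, by (16),
$$\sum_j\rho_j\|f_j\|_2^2\ge1-2e^2\sum_{j=2}^L(L^3/d)^{j/2}-2^{-L/2}n\ge\frac12 .$$
So some point of $U$ is orthogonal to at least a fraction $p/2$ of $U$.

We finish with the method of Kleitman and Winston [19]. Fix an order on the cube. Given a subset $J$ of the cube, start with $U$ equal to the whole cube and $J_0=\emptyset$. While $U$ has density at least $1/n$, remove the first point $x\in U$ that is orthogonal to the largest number of points of $U$. If $x\in J$, also add $x$ to $J_0$ and remove all points orthogonal to it.

Each addition shrinks $U$ by a factor of at most $1-p/2$, so $J_0$ has at most $k=\lfloor L/p\rfloor$ elements. Running the procedure on $J_0$ produces the same final set, which we denote by $U(J_0)$. If $J$ contains no orthogonal pair, then $J\subseteq J_0\cup U(J_0)$.

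With high probability the points $x_i$ are distinct. Fix at most $k$ indices, and let $J_0$ consist of their points. The probability that at least $kL$ of the other points fall into $U(J_0)$ is at most $\binom n{kL}n^{-kL}\le1/(kL)!$. Since $(n+1)^k/(kL)!\to0$, we have $\alpha(G)\le k+kL\le d$ with high probability. □

### 4.3 Comparison with earlier results

For the Lovász number without cuts, the order $\sqrt n$ on random graphs is due to Juhász [16]. Feige [10] obtained the ratio $n/2^{O(\sqrt{\log n})}$ by sampling vertices from a large structured graph. Section 4.2 applies this sampling idea to the orthogonality graph, whose stable sets were bounded by Frankl and Rödl [12]. Hypercontractivity was used in a similar way for orthogonal pairs on the sphere by Klartag and Regev [18]. We have not tried to optimize the power of the logarithm. The point of Theorem 4.2 is that the gap survives all the cuts.

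Lower bounds on random graphs are known for the Lovász–Schrijver hierarchy [11] and for sums of squares [3]. Baek and Vargas [2] have recently given sum-of-squares certificates for Motzkin–Straus and Hoffman–Pereira matrices. These certificates do not transfer the lower bounds to $\vartheta_r$, because of the scalings. By Dickinson et al. [9], no fixed level of Parrilo's hierarchy contains all diagonal scalings even of the Horn matrix $H_{C_5}$.

The closest combinatorial results concern Turán's theorem inside a host graph. Lemma 3.2(a) is a weighted relative of the approximate theorem of Sudakov, Szabó and Vu [23] for pseudorandom hosts. Babai, Simonovits and Spencer [1] proved that the largest triangle-free subgraphs of almost every graph are bipartite, and DeMarco and Kahn [8] treated fixed cliques in sparse random graphs. Section 3.2 follows the usual plan of such proofs, which is to find an approximate partition and then correct it. Theorem 3.1 differs in being deterministic and in holding for all vertex weights simultaneously. It also lets $r$ grow, and it covers the Hoffman–Pereira matrices of graphs of any diameter.

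Two questions remain open. We do not know whether $\vartheta_2=(1-o(1))\vartheta'$ on almost all graphs. Nor do we know the order of $\vartheta_r$ on almost all graphs when $r/\log_2 n$ tends to a limit between $\frac12$ and $2$.

## References

1. Babai, L., Simonovits, M., Spencer, J.: Extremal subgraphs of random graphs. J. Graph Theory **14**, 599–622 (1990)
2. Baek, J., Vargas, L.F.: Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010 (2026)
3. Barak, B., Hopkins, S., Kelner, J., Kothari, P.K., Moitra, A., Potechin, A.: A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput. **48**, 687–735 (2019)
4. Berman, A., Dür, M., Shaked-Monderer, N., Witzel, J.: Cutting planes for semidefinite relaxations based on triangle-free subgraphs. Optim. Lett. **10**, 433–446 (2016)
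5. Bomze, I.M., Frommlet, F., Locatelli, M.: Copositivity cuts for improving SDP bounds on the clique number. Math. Program. **124**, 13–32 (2010)
6. Bomze, I.M., Locatelli, M., Tardella, F.: New and old bounds for standard quadratic optimization: dominance, equivalence and incomparability. Math. Program. **115**, 31–64 (2008)
7. de Klerk, E., Pasechnik, D.V.: Approximation of the stability number of a graph via copositive programming. SIAM J. Optim. **12**, 875–892 (2002)
8. DeMarco, B., Kahn, J.: Turán's theorem for random graphs. arXiv:1501.01340 (2015)
9. Dickinson, P.J.C., Dür, M., Gijben, L., Hildebrand, R.: Scaling relationship between the copositive cone and Parrilo's first level approximation. Optim. Lett. **7**, 1669–1679 (2013)
10. Feige, U.: Randomized graph products, chromatic numbers, and the Lovász ϑ-function. Combinatorica **17**, 79–90 (1997)
11. Feige, U., Krauthgamer, R.: The probable value of the Lovász–Schrijver relaxations for maximum independent set. SIAM J. Comput. **32**, 345–370 (2003)
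12. Frankl, P., Rödl, V.: Forbidden intersections. Trans. Am. Math. Soc. **300**, 259–286 (1987)
13. Füredi, Z., Komlós, J.: The eigenvalues of random symmetric matrices. Combinatorica **1**, 233–241 (1981)
14. Goodman, A.W.: On sets of acquaintances and strangers at any party. Am. Math. Mon. **66**, 778–783 (1959)
15. Hoffman, A.J., Pereira, F.: On copositive matrices with −1, 0, 1 entries. J. Comb. Theory (A) **14**, 302–309 (1973)
16. Juhász, F.: The asymptotic behaviour of Lovász' ϑ function for random graphs. Combinatorica **2**, 153–155 (1982)
17. Kaplan, W.: A test for copositive matrices. Linear Algebra Appl. **313**, 203–206 (2000)
18. Klartag, B., Regev, O.: Quantum one-way communication can be exponentially stronger than classical communication. In: Proc. 43rd ACM Symposium on Theory of Computing, pp. 31–40 (2011)
19. Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Math. **41**, 167–172 (1982)
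20. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533–540 (1965)
21. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, Cambridge (2014)
22. Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. **18**, no. 82 (2013)
23. Sudakov, B., Szabó, T., Vu, V.H.: A generalization of Turán's theorem. J. Graph Theory **49**, 187–195 (2005)
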